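# A Depth Trichotomy for Dropout: Subnetworks, Dirichlet Energy, and the Limits of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhayalkar proposed that the generalization gap of a network that generalizes well is a smooth function on its hypercube of dropout masks. We determine how smooth this function must be. Among fully connected ReLU networks with $d$ masked parameters, the largest possible Dirichlet energy of the gap is $\Theta(d^{1/2})$ with at most one hidden layer, $\widetilde\Theta(d^{3/4})$ with two, and $\Theta(d)$ with three or more. The last is the largest order possible for any bounded function. The upper bounds hold for all weights and all data. The lower bounds hold even when every subnetwork has small test error and almost every subnetwork has zero training error. The main step is the bound for two hidden layers. It combines Littlewood–Offord estimates at all scales to show that dropout in the later layers limits sensitivity to dropout in the first.

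## 1 Introduction

Dropout [1] and its weight-level form [2] turn one network into exponentially many subnetworks. Dhayalkar [3] arranges these on a hypercube and labels each with its *contribution score*, the test loss minus the training loss. Theorem 3 of [3] asserts, without a rate, that this score has small Dirichlet energy when the model generalizes well. The claims in [3] about clusters and effective resistance are derived from that assertion.

We find the best possible rate. Weight the edges of the cube by the dropout distribution, so that every bounded function has energy $O(d)$. Neighboring subnetworks then have nearly equal scores on average exactly when the energy is $o(d)$. The worst case is decided by depth.

| Hidden layers | Largest energy | Mean squared change per bit flip |
|---|---|---|
| 0 or 1 | $\Theta(d^{1/2})$ | $\Theta(d^{-1/2})$ |
| 2 | $\widetilde\Theta(d^{3/4})$ | $\widetilde\Theta(d^{-1/4})$ |
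| 3 or more | $\Theta(d)$ | $\Theta(1)$ |

Assuming a small constant generalization gap changes none of these exponents.

The first row is elementary. The contributions of this paper are: (1) a norm-free upper bound for two hidden layers; (2) an example matching it up to logarithms; (3) an example of linear energy with three hidden layers; and (4) a quantitative clustering theorem for up to two hidden layers. Section 4 states and interprets the results, and the appendix proves them.

## 2 Related Work

The closest work is [3], whose model and question we adopt. Sensitivity to failed components has also been studied through weight magnitudes and Lipschitz constants [4], and for random networks [5]. Jonasson, Steif and Zetterqvist [6] study the sensitivity of random networks to input noise. Manita et al. [7] and Yao [8] construct networks that approximate a target despite dropout. We know of no earlier $o(d)$ bound on the mask energy of arbitrary ReLU networks with two hidden layers.

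Average sensitivity has been bounded for threshold circuits [9], sigmoid circuits [10], and polynomial threshold functions [11, 12, 13]. A deep *linear* network with $H$ hidden layers is a polynomial of degree at most $H+1$ in its mask. The preprint [13] therefore gives it energy $O((H+1)\sqrt d)$ at retain probability $1/2$.

For ReLU networks, a bound on deterministic circuits of the same shape cannot suffice. If only the first layer is masked, two hidden layers and $O(d)$ parameters can count $d$ mask bits and output their parity. Our proof has to use the masks of the later layers.

We borrow several ideas. The second-moment step in Lemma 4 follows the recursion for polynomial threshold functions in [11]. Littlewood–Offord bounds [14, 15] were applied to threshold circuits by Kane and Williams [16]. Our examples use replication against faults, which goes back to von Neumann [17], and the standard encoding of a decision list by geometrically varying weights.

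Finally, density alone does not force a giant cluster. Deleting a vanishing fraction of the cube can leave only components of vanishing measure [18, 19].

## 3 Preliminaries and Conceptual Framework

### 3.1 Notation and the Subnetwork Graph

Let $f_\theta$ be a fully connected ReLU network with $H$ hidden layers of arbitrary widths and a scalar affine output. The vector $\theta\in\mathbb R^d$ lists all weights and biases, including those equal to zero. As in [3], a mask $M\in\{0,1\}^d$ acts on all of them, giving the subnetwork $f_{\theta\odot M}$. Masks are adjacent when they differ in one bit.

Fix the retain probability $p\in(0,1)$. Put $q=1-p$ and $\mu=\mathrm{Bernoulli}(p)^d$. Constants may depend on $p$ and $H$. A tilde hides a fixed power of $\log d$, and logarithms are natural.

### 3.2 Subnetwork Contribution Score

We allow any loss $\ell(t,y)\in[0,1]$ whose sublevel sets in $t$ are intervals. Examples are the zero–one, ramp, clipped logistic and clipped square losses. For a data distribution and a training sample, let
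$$C(M)=\mathcal L_{\rm test}(f_{\theta\odot M})-\mathcal L_{\rm train}(f_{\theta\odot M}),\qquad \mathcal G_\epsilon=\{M:C(M)<\epsilon\}.$$
A *cluster* is a connected component of the subgraph induced by $\mathcal G_\epsilon$.

### 3.3 Dirichlet Energy

For a function $g$ on masks, put $D_eg(M)=g(M^{e\to1})-g(M^{e\to0})$. Its energy and total influence are
$$\mathcal E(g)=\sum_{e=1}^d\mathbb E_\mu (D_eg)^2,\qquad I(g)=\sum_{e=1}^d\mathbb E_\mu|D_eg|.$$
For $p=1/2$, $\mathcal E$ is the unweighted edge sum used in [3], divided by $2^{d-1}$.

## 4 Theoretical Results

### Lemma 1: Reduction to One Prediction

Let $I^*$ be the supremum of $I(\mathbf 1[f_{\theta\odot M}(x)>c])$ over inputs $x$ and thresholds $c$. Then
$$\mathcal E(C)\le 2I(C)\le 8I^*.$$
If $H\le1$, then $I^*=O(\sqrt d)$.

*Proved in Appendix A.1.*

**Interpretation:** With one hidden layer, each weight pushes the output in a fixed direction, which forces low influence. With two, the direction of a first-layer weight depends on which later units are active.

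### Theorem 1: Smoothness with Two Hidden Layers

Let $H=2$, with $d_1$ parameters entering the first hidden layer and $d_2$ entering the second. For all parameter values, all data distributions and all training samples,
$$\mathcal E(C)\le 2I(C)\le \widetilde O\!\left(d_1^{3/4}+d_1^{1/2}d_2^{1/4}+d^{1/2}\right)=\widetilde O(d^{3/4}).$$

*Proved in Appendices A.2–A.8.*

**Interpretation:** The output can reverse direction only when a second-layer unit switches on or off. Setting a first-layer unit to zero looks, to any one second-layer unit, like dropping one of its own weights. So if many units can switch, many are already active under a typical mask. Their output masks then create noise that hides most reversals.

### Theorem 2: Rough Scores Despite Good Generalization

Put $\gamma_0=\gamma_1=1/2$, $\gamma_2=3/4$, and $\gamma_H=1$ for $H\ge3$. Fix $H$, let $N$ be sufficiently large, and let $\epsilon\in(0,1]$ and $1\le n\le N/\log N$.

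There are a data distribution and an architecture with $H$ hidden layers and $d=\Theta(N)$ parameters such that, for every training sample of size $n$ from the distribution, some parameter vector satisfies the following under the zero–one loss:

1. Every subnetwork has test error at most $\epsilon/2$. In particular, $\mathcal G_\epsilon$ is the whole cube.
2. A random subnetwork has zero training error with probability at least $1-d^{-10}$.
3. $\mathcal E(C)=\Omega(\epsilon^2d^{\gamma_H})$.

*Proved in Appendix A.9.*

**Interpretation:** These networks minimize the dropout training objective to within $d^{-10}$, and all their subnetworks generalize. Even so, with three hidden layers a random bit flip changes the score by at least $\epsilon/4$ with constant probability.

### Corollary 2.1: The Depth Trichotomy

Among networks with $H$ hidden layers and at most $d$ parameters, the supremum of $\mathcal E(C)$ is $\Theta(\sqrt d)$ for $H\le1$, $\widetilde\Theta(d^{3/4})$ for $H=2$, and $\Theta(d)$ for $H\ge3$. The same holds if every mask is required to lie in $\mathcal G_\epsilon$, for any fixed $\epsilon>0$.

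*Proved in Appendix A.10.*

**Interpretation:** The conclusion $\mathcal E(C)\ll1$ in [3] fails even for linear classifiers. The weaker conclusion $\mathcal E(C)=o(d)$ holds unconditionally through two hidden layers and can fail from three onward.

### Corollary 2.2: Large Clusters

For $H\le2$ and $\delta\in(0,1)$, the following holds for all thresholds $\epsilon$ outside a set of length $\delta$. Apart from masks of total probability at most $\delta$, every mask in $\mathcal G_\epsilon$ lies in a cluster of probability at least $\exp(-\widetilde O(d^{\gamma_H})/\delta^2)$.

*Proved in Appendix A.10.*

**Interpretation:** At $p=1/2$ and fixed $\delta$, these clusters contain $2^{d-o(d)}$ subnetworks. This is a quantitative form of Corollary 3.1 of [3].

## 5 Relation to Earlier Experiments

We report no new experiments. The experiment in [3] finds energy $0.00$ on the graph induced by 300 sampled masks. Two independent masks are adjacent with probability $2pq\,d\,(p^2+q^2)^{d-1}$. Under independent sampling, that graph therefore has no edges with overwhelming probability, and its energy is zero for any score. An unbiased estimator of $\mathcal E(C)$ is $d\,(D_eC(M))^2$, with $M\sim\mu$ and $e$ uniform.

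## 6 Conclusion

The worst-case Dirichlet energy of the contribution score has exponent $1/2$, $3/4$ or $1$, according to depth. The smoothness proposed in [3] is automatic, in the per-edge sense, for up to two hidden layers. For deeper networks it needs a hypothesis beyond small dropout loss and a small constant gap.

## 7 Limitations

A polylogarithmic gap remains at two hidden layers. The examples have hand-set weights and a narrow first layer, and the three-layer example uses output weights of exponentially different sizes. We do not claim that SGD finds them.

Theorem 1 concerns the parameter masks of [3] and counts all parameters of a fully connected network. If biases are exempt from masking, two hidden layers already reach $\Theta(d)$ (Appendix A.9). We do not treat unit-level dropout, multiclass outputs or unbounded losses.

## A Appendix

We may assume that $d$ is large in terms of $p$. We write $X\lesssim Y$ if $X\le c_p(\log d)^{c}Y$ for an absolute constant $c$. We also write $t_+=\max(t,0)$.

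### A.1 Derivation of Lemma 1

A Boolean function $g$ of $\nu\le d$ mask bits is *unate* if it is monotone in each bit, in some fixed direction $\sigma_e\in\{\pm1\}$. In that case $I(g)=\mathbb E[gZ]/(pq)$, where $Z=\sum_e\sigma_e(M_e-p)$. Cauchy–Schwarz gives the first bound below. Hoeffding's inequality at level $\sqrt{6\nu\log d}$ gives the second:
$$I(g)\le\sqrt{\nu/(pq)},\qquad I(g)\lesssim\sqrt\nu\;\mathbb Eg+d^{-10}.\tag{1}$$

Write $\ell=1-\int_0^1\mathbf 1[\ell\le s]\,ds$. At a fixed example the output takes finitely many values, so each indicator is a difference of two functions of the form $\mathbf 1[f_{\theta\odot M}(x)>c]$. Since $I$ is a seminorm, the test and training losses each have influence at most $2I^*$. Also $|D_eC|\le2$. This proves the displayed inequalities of the lemma.

For $H\le1$, the prediction is unate in the bits of any one layer when the remaining bits are fixed. Now apply (1). ∎

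### A.2 Setup for Theorem 1

Fix an input and a threshold. Let the hidden widths be $h$ and $k$, and let $m$ be the input dimension plus one. Then $d_1=mh$ and $d_2=(h+1)k$.

The prediction is unate in the second-layer bits when all other bits are fixed, and likewise in the output bits. By (1), these contribute $O(\sqrt d)$ to its influence.

Condition on the mask of the output bias, and absorb that bias into the threshold $c$. Absorb the input into the first-layer weights. With $u_0=1$, the network becomes
$$u_j=\Big(\sum_{i=1}^m w_{ji}M_{ji}\Big)_+,\qquad z_l=\sum_{j=0}^h a_{lj}\xi_{lj}u_j,\qquad F=\sum_{l=1}^k v_l\zeta_l(z_l)_+-c,$$
where $M,\xi,\zeta$ are the masks of the three layers. Put $g=\mathbf 1[F>0]$ and $y_l=|v_l|(z_l)_+$. Call unit $l$ *active* if $y_l>0$.

We regard $y_l$, $F$ and $g$ as random functions of $u\in[0,\infty)^h$. It remains to show that the total influence $I_1$ of the bits $M_{ji}$ satisfies
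$$I_1\lesssim \sqrt m\;h^{3/4}\big(m^{1/4}+k^{1/4}\big).\tag{2}$$

### A.3 Switching Units Create Noise

We use the Kolmogorov–Rogozin form of the Littlewood–Offord inequality [14, 15]. If $r$ of the real numbers $x_l$ have $|x_l|\ge\lambda>0$, then $\sum_l\zeta_lx_l$ lies in any given closed interval of length $\lambda$ with probability $O((1+r)^{-1/2})$.

**Lemma 2.** Let $X_1,\dots,X_k$ be independent, finitely valued random variables. Let $\mathcal Y$ be a random finite multiset of positive numbers, with $(X,\mathcal Y)$ independent of $\zeta$. Suppose that
$$1\le\rho(\lambda)\lesssim1+\sum_l\mathbb P(|X_l|\ge\lambda/2)\qquad\text{for all }\lambda>0.$$
Put $\alpha=\mathbb E\sum_{y\in\mathcal Y}1/\rho(y)$ and $\kappa=\mathbb E|\mathcal Y|$. Then for every $\vartheta>0$ and real $c$,
$$\mathbb P\Big(\mathcal Y\ne\emptyset,\ \Big|\sum_l\zeta_lX_l-c\Big|\le\vartheta\sum_{y\in\mathcal Y}y\Big)\lesssim\min\{\sqrt\alpha,\sqrt{\alpha\kappa}\}+\vartheta\sqrt{\alpha\kappa}+d^{-10}.$$

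*Proof.* Let $R(\lambda)=\#\{l:|X_l|\ge\lambda\}$ and $\Psi(\lambda)=\mathbb ER(\lambda)$. For each power of two $t\in[100\log d,\max\Psi]$, let $\lambda_t$ be the largest $\lambda$ with $\Psi(\lambda)\ge t$. By Chernoff's bound, $R(\lambda_t)\ge t/2$ for all such $t$, except with probability at most $d^{-10}$. On this event, monotonicity gives $1+\Psi(\lambda)\lesssim1+R(\lambda)$ for all $\lambda>0$.

Fix $(X,\mathcal Y)$ in this event, with $\mathcal Y\neq\emptyset$. Let $Q(r)$ be the largest probability that $\sum_l\zeta_lX_l$ lies in a closed interval of length $r$. Littlewood–Offord gives
$$Q(y)\le2Q(y/2)\lesssim\rho(y)^{-1/2}.$$
Choose $y_*\in\mathcal Y$ minimizing $Q(y)/y$. Covering by intervals of length $y_*$ gives
$$Q\Big(2\vartheta\sum y\Big)\le\Big(1+\frac{2\vartheta\sum y}{y_*}\Big)Q(y_*)\le Q(y_*)+2\vartheta\sum Q(y),$$
with all sums over $\mathcal Y$. Finally, Cauchy–Schwarz gives $\mathbb E\sum\rho(y)^{-1/2}\le\sqrt{\alpha\kappa}$ and $\mathbb E\max\rho(y)^{-1/2}\le\sqrt\alpha$. The maximum is also at most the sum. ∎

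**Lemma 3.** Let $Y_l=\varphi_l(\sum_jb_{lj}\xi_{lj})$ for $l\le k$. Here each $\varphi_l$ is nonnegative and nondecreasing, the $b_{lj}$ are fixed, and $j$ takes at most $h+1$ values. Let $Y_l^j$ be the value with the $j$th summand deleted.

Say that $l$ *switches at* $j$ if exactly one of $Y_l,Y_l^j$ is positive. Let $\mathcal Y_j$ be the multiset of these positive values, over all $l$ that switch at $j$. Define
$$\rho(\lambda)=1+\sum_l\mathbb P(Y_l\ge\lambda),\qquad\alpha_j=\mathbb E\sum_{y\in\mathcal Y_j}\frac1{\rho(y)},\qquad\kappa_j=\mathbb E|\mathcal Y_j|.$$
Then
$$\max_j\alpha_j\lesssim1,\qquad\sum_j\alpha_j\lesssim\sqrt h,\qquad\sum_j\kappa_j\lesssim k\sqrt h.\tag{3}$$
Consequently, for any fixed signs $\sigma_l$ and real $c$,
$$\sum_j\mathbb P\Big(\mathcal Y_j\ne\emptyset,\ \Big|\sum_l\sigma_l\zeta_lY_l-c\Big|\le\sum_{y\in\mathcal Y_j}y\Big)\lesssim\sqrt{hk}.\tag{4}$$

*Proof.* For $\lambda>0$, let $E_{lj}(\lambda)$ be the event that $l$ switches at $j$ with value at least $\lambda$. On this event, $\xi_{lj}$ is pivotal for the unate function $\mathbf 1[Y_l\ge\lambda]$. Also $q\,\mathbb P(Y_l^j\ge\lambda)\le\mathbb P(Y_l\ge\lambda)$. Using (1), we get
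$$\sum_j\mathbb P(E_{lj}(\lambda))\lesssim\sqrt h\,\mathbb P(Y_l\ge\lambda)+d^{-10},\qquad\mathbb P(E_{lj}(\lambda))\le(1+1/q)\,\mathbb P(Y_l\ge\lambda).$$
Letting $\lambda\downarrow0$ proves the bound on $\sum\kappa_j$.

Put $\psi(y)=1/\rho(y)$ for $y>0$ and $\psi(0)=0$. This function is nondecreasing and at most one. On the finitely many relevant values, it is therefore a nonnegative combination of indicators $\mathbf 1[y\ge\lambda]$ with total weight at most one. So both bounds on the $\alpha_j$ follow once $\sum_l\mathbb E\psi(Y_l)\lesssim1$.

List the possible positive values of the $Y_l$ as $\lambda_1>\lambda_2>\cdots$. With $r_i=\rho(\lambda_i)$ and $r_0=1$,
$$\sum_l\mathbb E\psi(Y_l)=\sum_i\frac{r_i-r_{i-1}}{r_i}\le\log(1+k).$$
This proves (3). For (4), apply Lemma 2 with $\vartheta=1$ and use $\sum_j\sqrt{\alpha_j\kappa_j}\le(\sum\alpha_j\sum\kappa_j)^{1/2}$. ∎

"Lemma 3 at $u$" will mean the case $Y_l=y_l(u)$, with $u$ fixed. In that case $Y_l^j$ is the value of $y_l$ when $u_j$ is set to zero.

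### A.4 Resampling a Whole Unit

**Lemma 4.** Let $u^{(j)}$ be $u$ with $u_j$ replaced by an independent copy $u_j'$. Then
$$\sum_{j=1}^h\mathbb P\big(g(u)\ne g(u^{(j)})\big)\lesssim h^{3/4}k^{1/4}.$$

*Proof.* This is trivial for $k\ge h$, so assume $k<h$. The $u_j$ are independent. Condition on the sorted values $u_j^-\le u_j^+$ of each pair $\{u_j,u_j'\}$. Then $u$ is selected by a uniform $x\in\{\pm1\}^h$. Write $\partial_j$ for the value at $x_j=+1$ minus the value at $x_j=-1$. We must bound $\sum_j\mathbb E|\partial_jg|$.

Define
$$T_j=\sum_lv_l\zeta_la_{lj}\xi_{lj}\,\mathbf 1[z_l>0\text{ for both values of }x_j].$$
Let $s_j=1$ if $T_j>0$, and $s_j=-1$ otherwise. Note that $s_j$ does not depend on $x_j$.

*The sign $s_j$ usually predicts the direction of change.* We have $\partial_jF=(u_j^+-u_j^-)T_j+r_j$, where $r_j$ comes from the units active at exactly one of $u_j^\pm$.

Suppose $x_j=+1$, and apply Lemma 3 at $u$. Each $y_l$ is monotone in $u_j$, and $0\le u_j^-\le u_j^+$. Hence the units contributing to $r_j$ switch at $j$, and $|r_j|\le\sum_{y\in\mathcal Y_j}y$.

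If $s_j\partial_jg=-1$, then $r_j\ne0$ and $|F|\le|\partial_jF|\le|r_j|$. The event $s_j\partial_jg=-1$ does not depend on $x_j$, so restricting to $x_j=+1$ costs a factor of two. By (4),
$$\sum_j\mathbb P(s_j\partial_jg=-1)\lesssim\sqrt{hk}.\tag{5}$$

*The sign $s_j$ is stable.* Fix $j$ and condition on the column $(\xi_{lj})_l$. Then $T_j=\sum_l\sigma_l\zeta_lY_l$, where
$$Y_l=|v_la_{lj}\xi_{lj}|\;\mathbf 1\Big[\sum_{i\ne j}a_{li}\xi_{li}u_i>t_l\Big]$$
for fixed signs $\sigma_l$ and thresholds $t_l$. Apply Lemma 3 to these $Y_l$. If $x_i=+1$ and flipping $x_i$ changes $s_j$, then $\mathcal Y_i\ne\emptyset$ and $|T_j|\le\sum_{y\in\mathcal Y_i}y$. So (4) gives
$$\sum_{i\ne j}\mathbb P(\partial_is_j\ne0)\lesssim\sqrt{hk}.\tag{6}$$

*Combining the two estimates.* We have $|\partial_jg|=s_j\partial_jg+2\cdot\mathbf 1[s_j\partial_jg=-1]$ and $\mathbb E[s_j\partial_jg]=2\,\mathbb E[gx_js_j]$. For $i\ne j$,
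$$\mathbb E[x_is_ix_js_j]=\tfrac14\mathbb E[\partial_js_i\,\partial_is_j]\le\mathbb P(\partial_is_j\ne0).$$
By (6), $\mathbb E(\sum_jx_js_j)^2\lesssim h\sqrt{hk}$. Cauchy–Schwarz and (5) now give
$$\sum_j\mathbb E|\partial_jg|\lesssim h^{3/4}k^{1/4}+\sqrt{hk}\le2h^{3/4}k^{1/4}.\qquad∎$$

### A.5 From Single Bits to Chains

A *chain* is a sequence $\tau_0\ge\dots\ge\tau_A\ge0$, with steps $\Delta_i=\tau_{i-1}-\tau_i$. Put $\Lambda=20\log d$ and interpret $0/0$ as $0$. Call the chain *tame* if
$$\sum_i\frac{\Delta_i}{\tau_{i-1}}\le\Lambda\qquad\text{and}\qquad\sum_{i>a}\frac{\Delta_i}{\tau_a-\tau_i}\le\Lambda\ \text{ for every }a.$$
Any consecutive part of a tame chain is tame.

When $j$ is understood, $g(\tau)$ means $g$ with $u_j$ replaced by $\tau$, and similarly for $F$ and $y_l$. Let $V$ be the number of steps of the chain at which $g$ changes.

**Lemma 5.** Fix $j$, and let $P$ index either the positive or the negative coefficients $w_{ji}$. There is a random chain with $\tau_0=u_j$ and $A\le\sqrt m$, depending only on the bits $(M_{ji})_i$ and independent randomness, such that:

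- (a) the bits in $P$ have total influence $\lesssim\sqrt m\,\mathbb EV+d^{-9}$;
- (b) $\mathbb P(g(\tau_0)\ne g(\tau_A))\lesssim\mathbb P(g(u)\ne g(u^{(j)}))+d^{-10}$;
- (c) the chain is tame with probability at least $1-d^{-10}$.

*Proof.* Let $\nu=|P|$. If $\nu=0$, take $A=0$. Otherwise, call a bit *high* if it is in the state that increases the preactivation. Bits in $P$ are high with a common probability $\pi\in\{p,q\}$.

Generate these bits by ordering $P$ uniformly and making the first $K\sim\mathrm{Bin}(\nu,\pi)$ high. Let $t_r$ be the value of $u_j$ when exactly the first $r$ are high, and set $t_r=t_0$ for $r<0$. Define $\tau_i=t_{K-i}$ and $b_r=\mathbb P(K=r)$.

If $\nu\le\log^3d$, take $A=1$ and $T=\{0,\dots,\nu\}$. Otherwise take
$$A=\lfloor\sqrt{\nu/\log d}\rfloor,\qquad T=\{r:|r-\pi\nu|\le\sqrt{6\nu\log d}\}.$$
In both cases $\mathbb P(K\notin T)\le d^{-10}$ and $\nu/A\lesssim\sqrt m$. Moreover,
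$$b_r\lesssim b_{r'}\qquad\text{for }r\in T,\ 0\le r'\le\nu,\ |r-r'|\le A.\tag{7}$$
In the first case this holds because consecutive ratios are $O(\nu)$. In the second, all integers within distance $A$ of $T$ lie in $[0,\nu]$, and consecutive ratios there are $1+O(\sqrt{\log d/\nu})$.

(a) Put $\delta_r=\mathbb P(g(t_r)\ne g(t_{r-1}))$. The total influence of $P$ is
$$\nu\sum_r\mathbb P(\mathrm{Bin}(\nu-1,\pi)=r-1)\,\delta_r=\sum_r\frac r\pi b_r\delta_r\le\frac\nu\pi\sum_rb_r\delta_r.$$
Also $\mathbb EV=\sum_r\delta_r\,\mathbb P(r\le K<r+A)$. By (7), $A\sum_{r\in T}b_r\delta_r\lesssim\mathbb EV$, which proves (a).

(b) By (7), the law of $\tau_A$ restricted to $\{K\in T\}$ is at most a polylogarithmic multiple of the law of $u_j$. If $g(\tau_0)\ne g(\tau_A)$, then one of these values differs from $g(u_j')$. A union bound proves (b).

(c) Read the magnitudes $|w_{ji}|$ in the random order, from a fixed position and in a fixed direction, as $\omega_1,\omega_2,\dots$. Put $B_r=\omega_r/(\omega_1+\dots+\omega_r)$.

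Reveal the set of entries read, and then reveal their order from last to first. Each $B_r\in[0,1]$ has conditional mean $1/r$ when it is revealed. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_rB_r\Big)\le\prod_{r\le\nu}(1+2/r)\le3\nu^2.$$
So with probability at least $1-d^{-10}$, all $2\nu$ such sums are at most $19\log d$.

The steps ending at a positive $\tau_i$ are consecutive magnitudes. At most one other step is nonzero, and it adds at most one to either sum in the definition of tameness. The second tameness bound follows directly. For the first, let $i_*$ be the last index with $\tau_{i_*}>0$. Use $\tau_{i-1}\ge\Delta_i+\dots+\Delta_{i_*}$, and read the magnitudes backward from step $i_*$. ∎

### A.6 Counting Reversals on a Chain

Fix $u$ and $j$, so that only $\xi$ and $\zeta$ are random. Define
$$\rho_\tau(\lambda)=1+\sum_l\mathbb P(y_l(\tau)\ge\lambda).$$

**Lemma 6.** Take a fixed tame chain with $\tau_0=u_j$ and $A\le d$. Suppose that
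$$\rho_{\tau_0}(\lambda)\lesssim\rho_{\tau_i}(\lambda/2)\qquad\text{for all }i\text{ and }\lambda>0.\tag{8}$$
Let $\alpha=\alpha_j$ be given by Lemma 3 at $u$. Let $\kappa$ be the expected number of units active at exactly one of $\tau_0,\tau_A$. Then $\kappa\le\kappa_j$, and
$$\mathbb EV-\mathbb P(g(\tau_0)\ne g(\tau_A))\lesssim\sqrt{A\alpha}+(\alpha\kappa)^{1/4}+d^{-9}.$$

*Proof.* Each $y_l$ is monotone in $\tau$. A unit therefore changes activity at most once along the chain, and any unit that does so switches at $j$. This gives $\kappa\le\kappa_j$.

Bisect the index interval $[0,A]$ recursively, down to single steps. There are $O(\log d)$ levels. Call an interval $J=[a,b]$ with split point $i$ a *reversal* if $g(\tau_a)=g(\tau_b)\ne g(\tau_i)$. Then
$$V=\mathbf 1[g(\tau_0)\ne g(\tau_A)]+2\,\#\{\text{reversals}\}.$$
Only intervals with $\tau_a>\tau_b$ matter. Let $L$ be the affine function agreeing with $F$ at $\tau_a$ and $\tau_b$. A reversal forces $F(\tau_i)\ne L(\tau_i)$ and
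$$|F(\tau_i)|\le|F(\tau_i)-L(\tau_i)|.$$

Only units active at exactly one endpoint of $J$ contribute to $F-L$. Let $\mathcal Y_J\subseteq\mathcal Y_j$ be the multiset of their switching values. A unit with switching value $y$ has one of the forms
$$y_l(\tau)=y\,(1-\tau/t)_+\qquad\text{or}\qquad y_l(\tau)=y\,\frac{(\tau-t)_+}{\tau_0-t},$$
with $t\in[\tau_b,\tau_a]$. On $[\tau_b,\tau_a]$, both this function and its chord take values in $[0,\vartheta_Jy]$, where
$$\vartheta_J=\frac{\tau_a-\tau_b}{\tau_a}+\frac{\tau_a-\tau_b}{\tau_0-\tau_b}.$$
A reversal thus implies $\mathcal Y_J\ne\emptyset$ and $|F(\tau_i)|\le\vartheta_J\sum_{y\in\mathcal Y_J}y$.

By (8), Lemma 2 applies with $X_l=v_l(z_l(\tau_i))_+$ and $\rho=\rho_{\tau_0}$. Write $\alpha_J,\kappa_J$ for its parameters. Since $\min(1,x)\le\sqrt x$,
$$\mathbb P(J\text{ is a reversal})\lesssim\sqrt{\alpha_J}+\vartheta_J^{1/2}(\alpha_J\kappa_J)^{1/4}+d^{-10}.$$
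One level contains at most $A$ intervals. Over that level, $\sum\alpha_J\le\alpha$ and $\sum\kappa_J\le\kappa$, and tameness gives $\sum\vartheta_J\le2\Lambda$. Apply Hölder's inequality and sum over the levels. ∎

### A.7 Stability of the Noise

The next lemma establishes (8) on the whole chain for all but a few indices, and on short pieces for the rest.

**Lemma 7.** Fix $u$.

- (a) Call $j$ *critical* if $\rho_{u_j}(\lambda)>(4/q)\rho_\tau(\lambda)$ for some $\tau\ge0$ and $\lambda>0$. There are $O(\log^2d)$ critical indices.
- (b) Put $\eta=1/(h+1)$. For every $j$, if $0\le(1-\eta)\sigma\le\tau\le\sigma$, then $\rho_\sigma(\lambda)\lesssim\rho_\tau(\lambda/2)$ for all $\lambda>0$.

*Proof.* (a) Define
$$\Phi(\lambda)=\sum_l\mathbb P(y_l(u)\ge\lambda),\qquad\Phi^j(\lambda)=\sum_l\mathbb P(y_l(u)\ge\lambda,\ \xi_{lj}=0).$$
A unit with $\xi_{lj}=0$ does not depend on $u_j$, so $\rho_\tau\ge1+\Phi^j$ for all $\tau$. A critical $j$ therefore has $\Phi(\lambda)\ge1$ and $\Phi^j(\lambda)<q\Phi(\lambda)/4$ for some $\lambda$.

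Choose a power of two $t$ with $t\le\Phi(\lambda)<2t$, and let $\lambda_t\ge\lambda$ be the largest number with $\Phi(\lambda_t)\ge t$. Then
$$\Phi^j(\lambda_t)<q\Phi(\lambda_t)/2.\tag{9}$$
There are $O(\log d)$ choices of $t$. Fix one, and suppose that $r\ge1$ indices satisfy (9).

Let $Z_l$ count those indices with $\xi_{lj}=0$. Chernoff's bound gives $Z_l\ge3qr/4$ except with probability $e^{-qr/32}$. Summing (9) over the $r$ indices,
$$\frac{qr}2\Phi(\lambda_t)>\sum_l\mathbb E\big[Z_l\mathbf 1[y_l\ge\lambda_t]\big]\ge\frac{3qr}4\big(\Phi(\lambda_t)-ke^{-qr/32}\big).$$
Hence $ke^{-qr/32}>1/3$, so $r=O(\log d)$.

(b) If $a_{lj}\le0$, then $y_l(\tau)\ge y_l(\sigma)$. Otherwise, let $U$ be the total magnitude of the retained negative terms of $z_l$. Then
$$z_l(\tau)\ge(1-\eta)z_l(\sigma)-\eta U.$$
Drop the largest retained negative term, if there is one. This adds at least $\eta U$. So a row of masks with $y_l(\sigma)\ge\lambda$ becomes a row with $y_l(\tau)\ge\lambda/2$.

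Order the negative numbers $a_{li}u_i$ by decreasing magnitude, breaking ties in a fixed way. Choose $R=O(\log d)$ with $q^R\le1/d$. The dropped term lies beyond position $R$ with probability at most $1/d$. For each earlier position, the modification is injective and multiplies the probability of the row by $q/p$. Therefore
$$\mathbb P(y_l(\sigma)\ge\lambda)\le(1+Rp/q)\,\mathbb P(y_l(\tau)\ge\lambda/2)+1/d.$$
Sum over $l$. ∎

### A.8 Derivation of Theorem 1

Treat positive and negative first-layer coefficients separately. For the chosen sign, take the chain of Lemma 5 for every $j$, and write $V_j$ for its number of changes. Condition on $u$ and on all the chains. By Lemma 5(c), chains that are not tame contribute $O(1)$ to $\sum_j\mathbb EV_j$, so we disregard them.

*Noncritical indices.* Condition (8) holds on the whole chain. By Hölder's inequality and (3),
$$\sum_j\big(m^{1/4}\sqrt{\alpha_j}+(\alpha_j\kappa_j)^{1/4}\big)\le m^{1/4}\Big(h\sum_j\alpha_j\Big)^{1/2}+h^{1/2}\Big(\sum_j\alpha_j\sum_j\kappa_j\Big)^{1/4}\lesssim h^{3/4}\big(m^{1/4}+k^{1/4}\big).$$
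This bounds the total of the right-hand sides in Lemma 6. After we average over the conditioning, Lemmas 5(b) and 4 bound the total of the endpoint probabilities by $\widetilde O(h^{3/4}k^{1/4})$.

*Critical indices.* Cut the chain greedily into maximal runs whose last value is at least $1-\eta$ times their first. Let $W$ be the number of runs. Between the starts of consecutive runs, $\sum_i\Delta_i/\tau_{i-1}>\eta$. Tameness therefore gives $W\lesssim h$. Also $W\le A+1$, so $W\lesssim h^{1/2}m^{1/4}$.

Apply Lemma 6 to each run, with $u_j$ replaced by the first value of that run. Condition (8) holds by Lemma 7(b), and $\alpha\lesssim1$ by (3). The run lengths sum to at most $\sqrt m$, and their values of $\kappa$ sum to at most $k$. Bound each endpoint term, and each step between runs, by one. Concavity gives
$$\mathbb EV_j\lesssim W+W^{1/2}m^{1/4}+W^{3/4}k^{1/4}\lesssim h^{3/4}\big(m^{1/4}+k^{1/4}\big).$$
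By Lemma 7(a), there are only $O(\log^2d)$ critical indices.

Thus $\sum_j\mathbb EV_j\lesssim h^{3/4}(m^{1/4}+k^{1/4})$, and Lemma 5(a) proves (2). The right side of (2) equals $(mh)^{3/4}+(mh)^{1/2}(hk)^{1/4}$. Lemma 1 completes the proof. ∎

### A.9 Derivation of Theorem 2

Notation in this subsection is independent of A.2–A.8. We first construct networks with $O(N)$ parameters whose prediction $g=\mathbf 1[f>0]$ has influence $\Omega(N^{\gamma_H})$ at the all-ones input in $\mathbb R^{2N}$. All biases and all unspecified weights are zero.

**The counter.** The first layer contains the unit
$$u=\Big(\sum_{i\le N}M_i-\sum_{i\le N}M_i'\Big)_+$$
and a constant number of *constant units*, each reading one input with weight one. We condition on those last weights being retained, which costs a constant factor.

Fix all bits outside the counter. Let $R$ be the number of integers $t\in[0,2\sqrt N)$ such that the prediction differs at $u=t$ and $u=t+1$. By the local central limit theorem, independent binomials satisfy
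$$\mathbb P\big(\mathrm{Bin}(N-1,p)-\mathrm{Bin}(N,p)=t\big)=\Omega(N^{-1/2})$$
uniformly in this range. The $N$ bits $M_i$ therefore have total influence
$$\Omega(\sqrt N\,\mathbb ER).\tag{10}$$
For $H=0$, output the preactivation of the counter. For $H=1$, output the counter. In both cases $\mathbb ER\ge p$.

**Two hidden layers.** Let $k=\lfloor N^{1/4}\rfloor$. Set $v_0=1$, $v_i=2(-1)^i$ for $0<i<k$, and $v_k=(-1)^k$. Then $\sum_iv_i=0$. The function
$$T(u)=\sum_{i=0}^kv_i(u-ik)_+$$
alternates between $0$ and $k$ at the nodes $0,k,\dots,k^2$.

For each $i$, take $r$ second-layer units computing $(u-ik)_+$ from the counter and one constant unit. Give each the output weight $v_i$. Under its two incoming masks, such a unit has mean $p^2(u-ik)_++pqu$. Add $r$ units that copy the constant, each with output weight $-pk/2$. The terms $pqu$ cancel, so at a fixed value of $u$,
$$\mathbb Ef(u)=rp^3\big(T(u)-k/2\big).$$

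At a node, $f$ is a sum of $(k+2)r$ independent terms, each of magnitude at most $2k^2$. By Chebyshev's inequality, it fails to have the sign of its mean with probability at most $16(k+2)k^2/(rp^6)$. Choose $r=\lceil64(k+2)k^2/p^6\rceil$, which makes this at most $1/4$.

Consecutive nodes then receive different predictions with probability at least $1/2$, so $\mathbb ER\ge k/2$. The hidden widths are $2$ and $O(k^4)$. There are thus $O(N)$ parameters, and (10) is $\Omega(N^{3/4})$.

**Three hidden layers.** Let $s=\lfloor N^{1/6}\rfloor$ and $k=s^3$. Split the integers in $(k,2k]$ into $s^2$ windows $(t-s,t]$. Use $b=\lceil60/p^2\rceil$ constant units, and put
$$\beta=pq^b,\qquad\pi=bp^2q^{b-1},\qquad r=\Big\lceil\frac{3\log k}{p\pi}\Big\rceil,\qquad Q=\lceil3k^{1/10}\rceil,\qquad D=\Big\lceil\frac{24s^2\log k}{p^4}\Big\rceil.$$

The second layer has three kinds of unit.

- Each window has one *ramp* $(t+1-u)_+$, built from the counter and one constant unit. It is *correct* if both incoming weights are retained. Its value never exceeds $2k+1$.
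- Each window has $Q$ groups of $r$ *inhibitors*. An inhibitor has weight $1$ from the counter and weight $-t$ from each constant unit.
- There are $D$ *copies* of one constant unit.

An inhibitor is *correct* if it retains its counter weight and exactly one other weight. This has probability $\pi$, and its value is then at least one for every integer $u>t$. It is *stuck* if it retains only its counter weight, which has probability $\beta$. An inhibitor that is not stuck vanishes for $u\le t$.

Call a group *clean* if it has no stuck inhibitor. This has probability
$$(1-\beta)^r\ge e^{-2\beta r}\ge e^{-1}k^{-6q/(bp^2)}\ge e^{-1}k^{-1/10}.$$
So each window has a clean group with probability at least $1/2$.

The third layer has one *detector* for each integer $x\in(k,2k]$ and each group of the window $(t-s,t]$ containing $x$. Its incoming weights are:

- $1$ from the ramp of the window;
- $-(2k+1)$ from each inhibitor in the group;
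- $-(t-x+\frac12)/(p^2D)$ from each copy.

Its output weight is $(-1)^x\Gamma^{-x}$, where $\Gamma=8kQ(2k+1)$.

Let $\mathcal A$ be the event that every detector retains a weight from a correct inhibitor, and receives from the copies a total within $1/4$ of $-(t-x+\frac12)$. For one detector, the first condition fails with probability $(1-p\pi)^r\le k^{-3}$. The second fails with probability at most $2k^{-3}$, by Hoeffding's inequality for $\mathrm{Bin}(D,p^2)$. There are $kQ$ detectors, so $\mathbb P(\mathcal A)=1-o(1)$.

Suppose that $\mathcal A$ holds and that the window of $x$ has a correct ramp and a clean group. Suppose also that the detector for $x$ in the first clean group retains its ramp weight and its output weight. At $u=x$:

- Detectors in earlier windows are silenced by their inhibitors.
- Detectors for $x'<x$ in the same window are silent, because $t+1-x\le t-x'$.
- The chosen detector has value at least $1/4$, and all detectors for $x$ have output weights of the same sign.
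- Detectors for $x'>x$ contribute at most $\Gamma^{-x}/8$ in total magnitude.

The output therefore has sign $(-1)^x$. For $x$ and $x+1$ in one window, these conditions hold for both with probability at least $p^6/2-o(1)$. Hence $\mathbb ER=\Omega(k)$, and (10) is $\Omega(N)$.

The three hidden widths are $O(1)$, $O(k^{23/30}\log k)$ and $O(k^{11/10})$. The product of the last two is $O(k^{28/15}\log k)=o(N)$. So the fully connected network has $O(N)$ parameters.

For $H>3$, append layers of width one with unit weights. They preserve the prediction with probability $p^{H-3}$.

**The learning problem.** Append $2n$ blocks of input coordinates, each of size $B=\lceil22\log N/\log(1/q)\rceil$. The first layer has bounded width, so $d=\Theta(N)$.

All labels are $0$, so the loss is $\mathbf 1[f>0]$. With probability $1-\epsilon/2$ the input is zero. Otherwise it equals one on the original $2N$ coordinates and on one uniformly chosen block, and zero elsewhere. Every subnetwork classifies the zero input correctly, which proves claim 1.

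Given a sample, put weight $-2N$ from every coordinate of each block seen in the sample to every first-layer unit. (For $H=0$, this means the output unit.) Let $\mathcal B$ be the event that each such block–unit pair retains at least one of these weights. It fails with probability $O(nq^B)\le d^{-10}$.

On $\mathcal B$, every training input is classified correctly, which proves claim 2. Inputs with unseen blocks receive the prediction $g$ constructed above. At least half of the blocks are unseen, so on $\mathcal B$ we have $C=\delta g$ for a fixed $\delta\in[\epsilon/4,\epsilon/2]$.

The event $\mathcal B$ and the function $g$ depend on disjoint sets of bits. Therefore
$$\mathcal E(C)\ge\delta^2\,\mathbb P(\mathcal B)\,I(g)=\Omega(\epsilon^2d^{\gamma_H}).\qquad∎$$

*Remark on unmasked biases.* If biases are never dropped, let $k=\lfloor\sqrt N\rfloor$ and use second-layer units $(u-x+\frac12)_+$ for $1\le x\le k$, with output weights $(-4k^2)^x$. At $u=x$, the output has sign $(-1)^x$ whenever unit $x$ retains its two weights. Then (10) is $\Omega(N)$ with only two hidden layers.

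### A.10 Proofs of Corollaries 2.1 and 2.2

Corollary 2.1 follows from Lemma 1, Theorems 1 and 2, and the trivial bound $\mathcal E(C)\le4d$.

For Corollary 2.2, write $\mathrm{Ent}(\phi)=\mathbb E[\phi\log\phi]-\mathbb E\phi\log\mathbb E\phi$. Entropy tensorizes on product spaces: $\mathrm{Ent}(\phi)\le\sum_e\mathbb E\,\mathrm{Ent}_e(\phi)$, where $\mathrm{Ent}_e$ is taken over coordinate $e$ alone.

Apply this to the indicator of a cluster $K$. The term $\mathrm{Ent}_e$ vanishes unless $e$ is pivotal, and it is always at most one. So $\mu(K)\log(1/\mu(K))\le I(\mathbf 1_K)$.

The edge boundaries of the clusters partition the edge boundary of $\mathcal G_\epsilon$. Hence
$$\int_{\mathbb R}\ \sum_{K\text{ cluster of }\mathcal G_\epsilon}\mu(K)\log\frac1{\mu(K)}\,d\epsilon\le\int_{\mathbb R}I(\mathbf 1_{\mathcal G_\epsilon})\,d\epsilon=I(C).$$
By Markov's inequality, the inner sum is at most $I(C)/\delta$ outside a set of thresholds of length $\delta$. For every other threshold, the clusters with $\log(1/\mu(K))>I(C)/\delta^2$ have total probability at most $\delta$. Lemma 1 and Theorem 1 give $I(C)=\widetilde O(d^{\gamma_H})$. ∎
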